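# OFF-LINE LEARNING WITH HISTORY-DEPENDENT, HEAVY-TAILED NOISE: A SHARP WORST-CASE RATE FOR RANDOM SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bounded measurable function $f$ can be observed only through

$$y_n=f(x_n)+e_n. \tag{1}$$

After $M$ observations at randomly drawn points, one point must be named. Yakowitz (1992) showed that, for sub-Gaussian noise whose law is determined by the point, the probability of missing the minimum by more than $d$ can be made $O(\sqrt M\exp(-\gamma\sqrt M))$. For Bernoulli observations, Gong and Sellke (2023) found the sharp rate, which has the form $\exp(-cM/\log^2M)$.

Here the noise may be any martingale difference sequence whose conditional moment of a known order $m\in(1,2]$ is at most a known $\sigma^m$. We give a rule whose error probability, for every $d>0$, is at most

$$\exp\Big\{-(C_m-o(1))\Big(\frac d\sigma\Big)^q\frac{M}{\log^qM}\Big\},\qquad q=\frac m{m-1}.$$

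The constant $C_m$ is given by a variational formula, and $C_2=1/2$. If the values of $f$ have polynomially large mass near every relevant level, then no rule that ignores the coordinates of its points can improve the power or the constant against the worst such noise. The bound $\sigma$ may depend on the level of $f$, and the Gong–Sellke exponent is then a special case.

## 1 BACKGROUND AND AN ELIMINATION ALGORITHM

### 1.1 A Motivating Problem

Suppose a design is being tuned with a simulator that uses adaptive importance sampling. Each run is unbiased for the performance of the design being tried. The law of its error, however, changes as the sampler adapts, and the likelihood weights may have infinite variance. How reliably can a good design be found in $M$ runs?

Theorem 3 of Yakowitz (1992) treats this question for independent, identically distributed replications with Gaussian-type tails. Its rule spends $\sqrt M$ observations on each of $\sqrt M$ random points. Adaptive allocation does far better, as Gong and Sellke (2023) show for bounded observations. Neither result covers the simulator just described.

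We determine the worst-case rate for such a simulator, including the constant. A bound on the conditional variance is enough for the rate $M/\log^2M$. Below two moments, that order survives if replications are i.i.d. (Corollary 3), but it is lost if their law can change (Theorem 2).

### 1.2 The Off-Line Problem

Let $p$ be a probability density on a Borel subset $\mathcal X$ of a Euclidean space, and let $f$ be bounded and measurable on $\mathcal X$. Let $X_1,X_2,\dots$ be independent draws from $p$. Write $G$ for the law of $f(X_1)$ and $f_{min}$ for its essential infimum.

**Definition 1** *A **search rule** with budget $M$ makes at most $M$ observations (1), each at one of the points $X_i$, and then names one of these points, $\hat x_M$. Its choices of index may depend on earlier indices, earlier observations and an independent random seed. They may not depend on the coordinates of the points.*

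Let $(\mathcal F_n)$ be a filtration for which the points and the seed are $\mathcal F_0$-measurable and $y_n$ is $\mathcal F_n$-measurable. It may also carry hidden variables of the simulator.

**Assumption 1** *There are a number $m\in(1,2]$ and a Lipschitz function $\sigma$ on $\mathbb R$, bounded above and bounded away from zero, such that for all $n$,*

$$E[e_n\mid\mathcal F_{n-1}]=0,\qquad E[\,|e_n|^m\mid\mathcal F_{n-1}]\le\sigma(f(x_n))^m. \tag{2}$$

Throughout, $L=\log M$ and $q=m/(m-1)\ge2$, so that $(q-1)m=q$ and $(q-1)(m-1)=1$. We put $\bar\sigma=\sup\sigma$ and

$$\Psi(v)=\int_0^v\frac{du}{\sigma(u)},\qquad D(d)=\Psi(f_{min}+d)-\Psi(f_{min}).$$

For constant $\sigma$, $D(d)=d/\sigma$. Since $1/\sigma$ is Lipschitz,

$$\Psi(\mu)=\Psi(c)+\frac{\mu-c}{\sigma(c)}+O((\mu-c)^2). \tag{3}$$

The symbol $[y]_a$ denotes $y$ clipped to $[-a,a]$.

The algorithm will test each point for an upward drift in its observations. The tests are described by the following objects.

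**Definition 2** *A **stencil** consists of $\theta>0$, an integer $J\ge2$, and numbers $\lambda_j\in\mathbb R$, $\kappa_j\ge0$, for $0\le j<J$. With*

$$w_j=(1-e^{-\theta})e^{-j\theta},\qquad \phi_j(z)=1+\lambda_jz+\kappa_j|z|^m,$$

*they must satisfy, for all real $z$,*

$$\sum_jw_j\lambda_j=0,\qquad \phi_j(z)>0,\qquad \sum_jw_j\log\phi_j(z)\ge0. \tag{4}$$

*Put $A=\sum_jw_j\,j\theta\,\lambda_j$ and $B=\sum_jw_j\kappa_j$. The constant $C_m$ is the supremum of $A-B$ over all stencils.*

### 1.3 Components of the Algorithm

**i. Parameters.** Fix a stencil with $A>B$, a bound $F\ge\sup|f|$, a number $\epsilon\in(0,1)$, and a finite set $\mathcal D$ of positive numbers. Let $\mathcal B=\{(\Delta/L)^{q-1}:\Delta\in\mathcal D\}$. These parameters are eliminated in §3.3.

**ii. Schedule.** Let $b=\lceil\sqrt L\rceil$, $r_0=\lceil2q\rceil$, $n_0=b^{r_0}$, and

$$n_k=\lceil n_0e^{k\theta}\rceil,\qquad N_k=\frac{n_0e^{k\theta}}{1-e^{-\theta}}.$$

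Let $R$ be the largest $k$ with $N_k\le M/L$, and set

$$K_k=\Big\lceil\frac{(1-\epsilon)M}{RN_k}\Big\rceil,\qquad K=1+\sum_{k=J}^RK_k .$$

Then

$$R\theta\le L,\qquad R\theta\sim L,\qquad n_0\ge L^q,\qquad Kn_0\asymp M/L. \tag{5}$$

**iii. Batches.** *Batch $l$* at a point consists of $n_l$ consecutive new observations there. Let $h=L^{-2(q-1)/3}$. The *estimate* $\hat c$ from a batch is the average of $[y]_{1/h}$ over it, clipped to $[-F,F]$. For $l\ge1$, the *center* $c$ of batch $l$ is the estimate from batch $l-1$ at the same point.

**iv. Scores.** Each $\phi_j$ has a positive minimum. Hence, for a large enough constant $\Gamma>0$, the bounded functions $g_j=\min(\Gamma,\log\phi_j)$ still satisfy $\sum_jw_jg_j\ge0$. For $\beta\in\mathcal B$ and an observation $y$ with center $c$, let

$$\gamma_j^\beta=g_j\Big(\frac{\beta(c-y)}{\sigma(c)}\Big)-\lambda_j\beta\Psi(c).$$

By (4), for every observation,

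$$\sum_jw_j\gamma_j^\beta\ge0. \tag{6}$$

Let $\bar\gamma^\beta_{j,l}$ be the average of $\gamma_j^\beta$ over batch $l$ at a given point. The *starting level* of that point is

$$S^\beta=-\frac{\theta}{A\beta}\sum_{l=1}^{J-1}\ \sum_{j=J-l}^{J-1}w_j\bar\gamma^\beta_{j,l}.$$

Its *drift scores* at round $k\ge J$ are

$$\omega_k^\beta=\sum_{j=0}^{J-1}w_j\bar\gamma^\beta_{j,k-j}-B\beta^m,\qquad \Omega_k=\max\Big(0,\max_{\beta\in\mathcal B}\omega^\beta_k\Big).$$

### 1.4 The Steps

Points are served one after another, and ties are broken by index.

*Screening (Steps 1 and 2)*

1. Draw $4Kn_0$ points. For $r=1,\dots,r_0$, make $b^r$ new observations at each remaining point, and keep the fraction $1/b$ with the lowest averages of $[y]_\Lambda$. Here $\Lambda=F+(2\bar\sigma^m/\epsilon)^{q-1}$. This leaves $4K$ points.

2. Take batches $0,\dots,J-1$ at each of these points. Keep the $K$ points with the lowest values of $\max_\beta S^\beta$.

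*Elimination (Steps 3 and 4)*

3. For $k=J,\dots,R$, take batch $k$ at each remaining point, and drop the $K_k$ points with the largest $\Omega_k$.

4. Name the one point that remains.

By (5), screening uses $O(M/\sqrt L)$ observations. Elimination uses at most $\sum_kK_kN_k+N_R+K(R+1)\le(1-\epsilon)M+O(M/L)$. Thus the budget is respected for large $M$. For smaller $M$, name any point.

Step 3 ranks points by drift and disregards their level. If the named point looked good at the start and is in fact bad, its observations must have drifted. Every dropped point then showed at least as much drift as the named one, and this is very improbable.

## 2 THEOREMS FOR OFF-LINE LEARNING

### 2.1 The Rate and Its Converse

**Theorem 1** *There are search rules, depending only on $m$, $\sigma$ and $M$, such that for every $p$, every bounded measurable $f$ and every $d>0$,*

$$P[f(\hat x_M)-f_{min}>d]\le\exp\Big\{-\big(C_mD(d)^q-o(1)\big)\frac M{\log^qM}\Big\}. \tag{7}$$

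*The term $o(1)$ is uniform over all noise satisfying Assumption 1.*

The converse requires that $f$ take the values between $f_{min}$ and $f_{min}+d$.

**Assumption 2** *For some $d_1>d$, some $\chi>0$ and all sufficiently small $r>0$,*

$$G([u-r,u+r])\ge r^\chi\quad\text{for all }u\in[f_{min},f_{min}+d_1].$$

This holds, for example, if $f$ is Hölder continuous on a cube, $p$ is bounded away from zero, and $\max f>f_{min}+d$.

**Theorem 2** *Fix $m$ and $\sigma$ as in Assumption 1, and let $f$, $p$ and $d$ satisfy Assumption 2. For each large $M$ there is a noise mechanism satisfying (2) under which every search rule with budget $M$ has*

$$P[f(\hat x_M)-f_{min}>d]\ge\exp\Big\{-\big(C_mD(d)^q+o(1)\big)\frac M{\log^qM}\Big\}. \tag{8}$$

*This includes rules designed with knowledge of $G$, $d$ and the mechanism.*

**Proposition 1** *Let $\Theta_q=\min_a\int_0^\infty|u-a|^qe^{-u}\,du$. Then*

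$$q^{-1}(2m)^{1-q}\,\Theta_q\le C_m\le\Theta_q,\qquad\text{and}\qquad C_2=\tfrac12 .$$

### 2.2 Consequences

**Corollary 1** *If the noise has conditional mean zero and conditional variance at most a known constant $\sigma^2$, then one rule achieves, for every bounded measurable $f$ and every $d>0$,*

$$P[f(\hat x_M)-f_{min}>d]\le\exp\Big\{-(1-o(1))\frac{d^2M}{2\sigma^2\log^2M}\Big\}.$$

Yakowitz's condition $E\exp(ue)\le\exp(au^2)$ gives this with $\sigma^2=2a$. His remark that the exponent $\sqrt M$ is essentially best concerns his static design.

For observations in $[0,1]$, the variance at level $v$ is at most $v(1-v)$. Suppose $0<f_{min}<f_{min}+d<1$, and take $\sigma(v)^2=\max\{v(1-v),\eta\}$ with $\eta>0$ small. The constant in (7) becomes

$$\frac12\Big(\int_{f_{min}}^{f_{min}+d}\frac{dv}{\sqrt{v(1-v)}}\Big)^2,$$

which is that of Gong and Sellke. A smaller variance bound on this interval gives a strictly larger constant.

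The next corollary gives up the exact constant and needs no knowledge of the noise.

**Corollary 2** *There are search rules depending only on $M$ with the following property. If Assumption 1 holds for some rational $m$ and some $\sigma$, then for every bounded measurable $f$ and every $d>0$ the error probability is at most $\exp(-c_1M/\log^qM)$, for some $c_1>0$ and all large $M$.*

The last corollary shows that a power $q>2$ arises only when heavy tails are combined with a changing noise law.

**Corollary 3** *Suppose, in addition to Assumption 1, that the conditional law of $e_n$ is a fixed function of $x_n$. Given $m$, $\sigma$, $d$ and a bound on $|f|$, there are search rules with error probability at most $\exp(-c_1M/\log^2M)$, for some $c_1>0$ and all large $M$.*

### 2.3 Related Work

In current language, Definition 1 describes fixed-budget pure exploration in an infinite-armed bandit. Grossman and Moshkovitz (2020) proposed moving rejection thresholds to reach the order $M/\log^2M$ for coins. Gong and Sellke (2023) gave a full analysis, the exact constant and a matching lower bound. Theirs is the closest result to ours. It needs bounded observations, and its rules take the target accuracy as an input.

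Zhao et al. (2023) analyze halving rules that do not need the accuracy, for sub-Gaussian noise and up to logarithmic factors in the exponent. De Heide et al. (2021) obtain a faster rate when an atom of optimal arms is separated from the rest, a case excluded by Assumption 2.

For finitely many arms with heavy tails, Bubeck, Cesa-Bianchi and Lugosi (2013) treat regret. Yu et al. (2018) treat pure exploration by martingale bounds for truncated averages. Agrawal, Juneja and Glynn (2020) find the asymptotically optimal fixed-confidence sample size for i.i.d. arms with a known moment bound.

## 3 ATTAINING THE RATE

### 3.1 The Constant

**Proof of Proposition 1:** Let $U$ be a standard exponential variable. Then $w_j=P[j\theta\le U<(j+1)\theta]$, and the conditional mean of $U$ on this interval is $j\theta$ plus a constant. Put

$$\Theta=\min_a\sum_{j<J}w_j|j\theta-a|^q,$$

and let $\delta_j=j\theta-a$ at the minimizer. Jensen's inequality gives $\Theta\le\Theta_q$. Also $\Theta\to\Theta_q$ if first $J\to\infty$ and then $\theta\to0$. Every stencil has $A=\sum w_j\lambda_j\delta_j$.

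Positivity of $\phi_j$ at $z=-\operatorname{sgn}(\delta)|\delta|^{1-q}$ gives $\lambda_j\delta-\kappa_j\le|\delta|^q$, and this also holds at $\delta=0$. Hence $A-B\le\Theta\le\Theta_q$.

If $m=2$, expanding the last condition in (4) at $z=0$ gives $B\ge\frac12\sum w_j\lambda_j^2$. Therefore $A-B\le\frac12\sum w_j\delta_j^2\le\Theta_2/2=1/2$.

For the lower bounds, suppose that

$$\exp(x-\alpha_1|x|^m)\le1+x+\alpha_2|x|^m\quad\text{for all }x, \tag{9}$$

and put $\alpha=\alpha_1+\alpha_2$ and $\bar w=\sum w_j$. Define

$$\lambda_j=\operatorname{sgn}(\delta_j)\Big(\frac{|\delta_j|}{m\alpha}\Big)^{q-1},\qquad \kappa_*=\frac{\alpha_1}{\bar w}\sum_iw_i|\lambda_i|^m,\qquad \kappa_j=\alpha_2|\lambda_j|^m+\kappa_* .$$

The minimizing property of $a$ gives $\sum w_j\lambda_j=0$. By (9),

$$\phi_j(z)\ge\exp(\lambda_jz-\alpha_1|\lambda_jz|^m)+\kappa_*|z|^m.$$

The geometric mean is superadditive, so

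$$\prod_j\phi_j(z)^{w_j/\bar w}\ge\exp(-\kappa_*|z|^m)+\kappa_*|z|^m\ge1 .$$

Thus we have a stencil, and its value is $A-B=q^{-1}(m\alpha)^{1-q}\Theta$.

Inequality (9) holds with $\alpha_1=\alpha_2=1$. For $|x|\le1$ use $e^x\le1+x+x^2$, and for $|x|>1$ compare both sides with 1. When $m=2$ it holds with $\alpha_1=1/6$ and $\alpha_2=1/3$ (Delyon 2009, Proposition 12). These choices give the stated lower bounds. **End of Proof**

### 3.2 Four Estimates

Fix the parameters of §1.3. Constants and asymptotic statements in this subsection may depend on them and on $m$ and $\sigma$. They are uniform in $p$, in $f$ with $|f|\le F$, and in the noise.

Call an event *negligible* if, for every constant $H$, its probability is at most $\exp(-HM/L^q)$ for large $M$. Let $v_\epsilon$ be the least $v$ with $G((-\infty,v])\ge\epsilon$.

**Lemma 1** *Outside a negligible event, at least $2K$ of the points left by Step 1 have $f\le v_\epsilon+2r_0\epsilon$.*

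**Proof:** By the binomial tail bound and (5), outside a negligible event a fraction at least $\epsilon/2$ of the points drawn have $f\le v_\epsilon$.

Clipping at $\Lambda$ changes a conditional mean by at most $\bar\sigma^m(\Lambda-F)^{1-m}=\epsilon/2$. Call a point *misleading* at stage $r$ if its average differs from its value by more than $\epsilon$. By the Azuma–Hoeffding inequality, this has conditional probability at most $2\exp(-c_1b^r)$.

Let $k=4Kb^{r_0-r}$ be the number of points kept at stage $r$. The probability that at least $k/2$ of the $bk$ entrants are misleading is at most

$$\binom{bk}{k/2}\big(2e^{-c_1b^r}\big)^{k/2}\le\big(4eb\,e^{-c_1b^r}\big)^{k/2}\le e^{-c_1Kn_0}.$$

This event is negligible, and we exclude it for each $r$.

Suppose a fraction at least $\epsilon/2$ of the entrants have $f\le v$. For large $M$, at least $k$ of them have averages at most $v+\epsilon$. All kept points then have such averages, so at least half of the kept points have $f\le v+2\epsilon$. Induction on $r$ completes the argument. **End of Proof**

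**Lemma 2** *Outside a negligible event,*

$$\sum(c-f(x))^2=O(ML^{-5/4}), \tag{10}$$

*where the sum runs over all observations that have a center $c$, and $x$ is the point observed.*

**Proof:** Let $C_0=(F+\bar\sigma)^m$. We have $\exp([z]_1)\le1+z+|z|^m$ for all $z$. So an observation at a point of value $\mu$ satisfies

$$E[\exp(\pm h[y]_{1/h})\mid\text{past}]\le\exp(\pm h\mu+C_0h^m).$$

For a batch of size $n$ put $Z=(|\hat c-\mu|-C_0L^{-2/3})_+$. Since $h^{m-1}=L^{-2/3}$, it follows that

$$E[\exp(hnZ)\mid\text{past}]\le3. \tag{11}$$

There are at most $4K(R+1)=O(M/L^q)$ batches. Summing over them,

$$P\Big[\sum nZ>ML^{-5/4}\Big]\le\exp\{O(M/L^q)-hML^{-5/4}\}.$$

This event is negligible, because $hL^{-5/4}\ge L^{-q+1/12}$ when $q\ge2$. Finally, $(\hat c-\mu)^2\le2C_0^2L^{-4/3}+4FZ$ and $n_{l+1}\le2e^\theta n_l$, which gives (10). **End of Proof**

Define the *final level* of the named point by

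$$T^\beta=\frac\theta{A\beta}\sum_{l=R-J+2}^{R}\ \sum_{j=0}^{R-l}w_j\bar\gamma^\beta_{j,l}.$$

**Lemma 3** *Outside a negligible event, the named point satisfies, for all $\beta\in\mathcal B$,*

$$S^\beta\le\Psi(v_\epsilon+2r_0\epsilon)+\epsilon,\qquad T^\beta\ge\Psi(f(\hat x_M))-\epsilon .$$

**Proof:** Fix a small $\eta>0$. Call batch $l$ at a point of value $\mu$ *faulty* if $|\hat c-\mu|>\eta$, or if $l\ge1$ and, for some $j$ and $\beta$,

$$\Big|\bar\gamma^\beta_{j,l}+\lambda_j\beta\Big(\Psi(c)+\frac{\mu-c}{\sigma(c)}\Big)\Big|>\eta\beta. \tag{12}$$

We claim that for every $H$ and all large $M$,

$$P[\text{batch }l\text{ is faulty}\mid\text{past}]\le\exp(-Hn_lL^{1-q}). \tag{13}$$

By (11), the first kind of fault has probability at most $3\exp(-hn_l\eta/2)$, and $h/L^{1-q}\to\infty$.

For the second kind, put $z=\beta(c-y)/\sigma(c)$. The expression inside the absolute value in (12) is the batch average of $g_j(z)-\lambda_jE[z\mid\text{past}]$. The function $g_j$ is bounded and equals $\lambda_jz+O(|z|^m)$ near zero. Hence, for each $a>0$, there is a constant $C(a)$ with

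$$\exp(\pm ag_j(z))\le1\pm a\lambda_jz+C(a)|z|^m\quad\text{for all }z .$$

Chernoff's bound shows that (12) has probability at most $2\exp\{-n_l(a\eta\beta-C'(a)\beta^m)\}$. Now $a$ is arbitrary, $\beta\asymp L^{1-q}$, $\beta^m=o(\beta)$, and $n_lL^{1-q}\ge L$. This proves (13).

If every $\bar\gamma^\beta_{j,l}$ is replaced by $-\lambda_j\beta\Psi(\mu)$, both $S^\beta$ and $T^\beta$ become $\Psi(\mu)$. Indeed, index $j$ occurs $j$ times in the first sum and $J-1-j$ times in the second, and $\sum w_j\lambda_j=0$. By (3), we can therefore choose $\eta$ so that:

- $|S^\beta-\Psi(\mu)|\le\epsilon$ if none of batches $0,\dots,J-1$ at the point is faulty;
- $|T^\beta-\Psi(\mu)|\le\epsilon$ if none of batches $R-J+1,\dots,R$ at the point is faulty.

The probability of at least $K$ faulty batches in Step 2 is at most $2^{4KJ}\exp(-HKn_0L^{1-q})$. By (5), this event is negligible. Outside it and the event of Lemma 1, at least $K$ points have $\max_\beta S^\beta\le\Psi(v_\epsilon+2r_0\epsilon)+\epsilon$. So do all the points kept in Step 2.

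Batches with $l>R-J$ have size of order $M/L$. By (13) and a union bound, the event that any of them is faulty is negligible. **End of Proof**

Let $W$ be the sum of $N_k\Omega_k$ over the points dropped in Step 3, each taken at the round $k$ in which it is dropped.

**Lemma 4** *For each fixed $u>0$, $\ P[W\ge uM/L^q]\le\exp\{-(u-o(1))M/L^q\}$.*

**Proof:** Consider an observation with center $c$ at a point of value $\mu$. From $e^{g_j}\le\phi_j$, Minkowski's inequality and (3),

$$\begin{aligned}\log E[e^{\gamma_j^\beta}\mid\text{past}]&\le-\lambda_j\beta\Big(\Psi(c)+\frac{\mu-c}{\sigma(c)}\Big)+\kappa_j\beta^m\Big(\frac{\sigma(\mu)+|c-\mu|}{\sigma(c)}\Big)^m\\&\le-\lambda_j\beta\Psi(\mu)+\kappa_j\beta^m+\rho ,\end{aligned} \tag{14}$$

where $\rho=C\{L^{1-q}(c-\mu)^2+L^{-q}|c-\mu|\}$ for a constant $C$. By (10) and the Cauchy–Schwarz inequality, the sum of $\rho$ over all observations is $o(M/L^q)$ outside a negligible event.

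Number the points left by Step 1 from 1 to $4K$. A *plan* assigns to each number either nothing or a pair $(k,\beta)$, with $J\le k\le R$ and $\beta\in\mathcal B$. By (5), the number of plans is $\exp\{O(K\log L)\}=\exp\{o(M/L^q)\}$.

Fix a plan. For every observation actually made in batch $k-j$, $0\le j<J$, at a point assigned $(k,\beta)$, form the term

$$\frac{w_jN_k}{n_{k-j}}\big(\gamma_j^\beta+\lambda_j\beta\Psi(\mu)-\kappa_j\beta^m-\rho\big).$$

Let $\Sigma$ be the sum of these terms. The multipliers are predictable, and they lie in $(0,1]$ because $w_jN_k=n_0e^{(k-j)\theta}$. So (14) and Jensen's inequality give $Ee^\Sigma\le1$.

Now take the plan that assigns to each dropped point with $\Omega_k>0$ its round and a maximizing $\beta$, and assigns nothing to the other points. The terms in $\Psi(\mu)$ cancel by (4), and $\Sigma\ge W-\sum\rho$. Markov's inequality and a union bound over plans give the lemma. **End of Proof**

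### 3.3 Proofs of Theorem 1 and the Corollaries

**Proof of Theorem 1:** First keep the parameters fixed. Let $\Delta\in\mathcal D$ and $\beta=(\Delta/L)^{q-1}$.

Sum the scores $\omega_k^\beta$ of the named point over $k$, and group the terms by batch. Each batch with $J\le l\le R-J+1$ contributes the full sum $\sum_jw_j\bar\gamma^\beta_{j,l}$, which is nonnegative by (6). The remaining terms are those defining $S^\beta$ and $T^\beta$. Thus

$$\sum_{k=J}^R\omega_k^\beta\ge\frac{A\beta}\theta(T^\beta-S^\beta)-RB\beta^m. \tag{15}$$

Suppose that

$$\Psi(f(\hat x_M))\ge\Psi(v_\epsilon+2r_0\epsilon)+\Delta+2\epsilon. \tag{16}$$

Outside a negligible event, Lemma 3 then gives $T^\beta-S^\beta\ge\Delta$. Every point dropped at round $k$ has a score at least $\Omega_k(\hat x_M)$, which is nonnegative. By (15) and $R\theta\le L$,

$$W\ge\frac{(1-\epsilon)M}R\sum_{k=J}^R\Omega_k(\hat x_M)\ge(1-\epsilon)M\Big(\frac{A\beta\Delta}L-B\beta^m\Big)=(1-\epsilon)(A-B)\Delta^q\frac M{L^q}.$$

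By Lemma 4, the probability of (16) is at most

$$\exp\{-((1-\epsilon)(A-B)\Delta^q-o(1))M/L^q\}. \tag{17}$$

It remains to eliminate the parameters. For each positive integer $i$, take $F=i$ and $\mathcal D=\{1/i,2/i,\dots,i\}$. Choose a stencil with $A>B$ and a number $\epsilon\le1/i$ such that $(1-\epsilon)(A-B)\ge C_m-1/i$.

Because the estimates are uniform, there is an $M_i$, depending only on $i$, $m$ and $\sigma$, beyond which the probability of (16) is at most $\exp\{-(C_m-2/i)\Delta^qM/L^q\}$ for every $\Delta\in\mathcal D$. Take the $M_i$ strictly increasing, and use the $i$th parameters when $M_i\le M<M_{i+1}$.

Fix $f$, $p$, $d$ and $0<\Delta'<D(d)$. Note that $v_\epsilon\to f_{min}$ as $\epsilon\to0$. So for large $i$ we have $|f|\le i$, and $f(\hat x_M)>f_{min}+d$ implies (16) for a grid value $\Delta\in[\Delta',\Delta'+1/i]$. Letting $\Delta'\uparrow D(d)$ proves (7). **End of Proof**

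Corollary 1 is the case $m=2$ with constant $\sigma$.

**Proof of Corollary 2:** List all pairs consisting of a rational $m\in(1,2]$ and a positive integer $\sigma$. For $i\le\log L$, run the rule for the $i$th pair on fresh points with budget $\lfloor2^{-i-1}M\rfloor$. Observe each nominee $\lfloor M/(2\log L)\rfloor$ more times, and name the one with the lowest average of $[y]_{\log L}$.

The clipping bias tends to zero. By the Azuma–Hoeffding inequality, all these averages are within $d/4$ of the true values, except with probability $\exp\{-c_1M/(\log L)^3\}$. Some fixed pair in the list has the given $m$ and satisfies (2). Apply Theorem 1 to that pair with tolerance $d/2$. **End of Proof**

**Proof of Corollary 3:** Choose a constant $\Lambda$ with clipping bias at most $d/4$, as in Lemma 1. Since the noise law depends only on the point, the clipped observations are unbiased for a fixed function $\tilde f$ with $|\tilde f-f|\le d/4$. Their variance is at most $\Lambda^2$. Apply Corollary 1 to $\tilde f$ with tolerance $d/2$. **End of Proof**

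## 4 THE CONVERSE

### 4.1 A Least Favorable Pattern of Outliers

A *pattern* is a finitely supported nonnegative measure $\nu$ on $\mathbb R\setminus\{0\}$. Write $|\nu|$ for its mass, and put

$$\langle\nu\rangle=\sum_zz\,\nu(z),\qquad \|\nu\|=\sum_z|z|^m\nu(z),$$

$$\operatorname{kl}(\pi,\nu)=\sum_z\Big(\pi(z)\log\frac{\pi(z)}{\nu(z)}-\pi(z)+\nu(z)\Big).$$

The function kl is nonnegative, jointly convex and positively homogeneous. We use three further elementary facts.

(a) $\operatorname{kl}(\pi,\nu+\nu')\le\operatorname{kl}(\pi,\nu)+|\nu'|$.

(b) $|\nu|\le2\operatorname{kl}(\pi,\nu)+2|\pi|$.

(c) For $x\ne0$ and $r>0$, there is a single atom with $\langle\nu\rangle=x$, $\|\nu\|=r$ and mass $|x|^qr^{1-q}$.

**Lemma 5** *For each $\eta>0$ there are a pattern $\pi$ with $\|\pi\|\le1$ and a real number $a$ such that*

$$I(\delta)=\inf\{\operatorname{kl}(\pi,\nu):\langle\nu\rangle=\langle\pi\rangle+\delta,\ \|\nu\|\le1+\eta\}$$

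*satisfies*

$$\int_0^\infty I(u-a)e^{-u}\,du\le C_m+2\eta. \tag{18}$$

*Moreover $I$ is convex, $I(0)=0$, and $0\le I(\delta)\le|\delta|^q\eta^{1-q}$.*

**Proof:** Choose $\theta$ small and then $J$ large, so that $\bar w=\sum_{j<J}w_j\ge1/2$ and

$$\theta^q\eta^{1-q}+\int_{J\theta}^\infty\{2(C_m+\eta)+u^q\eta^{1-q}\}e^{-u}\,du\le\eta. \tag{19}$$

For $x\in\mathbb R^J$ and $r\in(0,\infty)^J$, let $V(x,r)$ be the infimum of $\sum w_j\operatorname{kl}(\pi,\nu_j)$ over patterns $\pi,\nu_j$ and real $\zeta$, subject to

$$\langle\nu_j\rangle=x_j+\zeta,\qquad\|\nu_j\|\le r_j .$$

The function $V$ is convex and positively homogeneous. It is finite by (c), with $\pi=0$. So it has a subgradient at the point $x_j=j\theta$, $r_j=1$, which we write as $(w_j\lambda_j,-w_j\kappa_j)_j$. Homogeneity gives

$$V(x,r)\ge\sum_jw_j(\lambda_jx_j-\kappa_jr_j), \tag{20}$$

with equality at that point. Adding a constant to all $x_j$ leaves $V$ unchanged, so $\sum w_j\lambda_j=0$. Since $V$ is nonincreasing in $r_j$, we have $\kappa_j\ge0$.

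For $z\ne0$, test (20) with $\pi$ a unit mass at $-z$ and $\nu_j$ a mass $t_j>0$ at $-z$. This gives

$$\sum_jw_j\big(t_j\phi_j(z)-1-\log t_j\big)\ge0 .$$

Letting one $t_j\to\infty$ shows that $\phi_j(z)>0$. Taking $t_j=1/\phi_j(z)$ then gives the last condition in (4). The subgradient is thus a stencil, and the value of $V$ at the chosen point is $A-B\le C_m$.

Choose feasible $\pi,\nu_j,\zeta$ at that point with $\sum w_j\operatorname{kl}(\pi,\nu_j)\le C_m+\eta$. For given $\nu_j$, this sum is minimized by $\pi(z)=\prod_j\nu_j(z)^{w_j/\bar w}$, and we make that choice. The arithmetic–geometric mean inequality gives $\|\pi\|\le1$. The last sentence of the lemma now follows from convexity of kl, (a) and (c).

Put $a=\langle\pi\rangle-\zeta$. Adding an atom to $\nu_j$ shows that, for all $u$ and $j$,

$$I(u-a)\le\operatorname{kl}(\pi,\nu_j)+|u-j\theta|^q\eta^{1-q}.$$

For $u<J\theta$ use $j=\lfloor u/\theta\rfloor$. For $u\ge J\theta$ use the index with the smallest $\operatorname{kl}(\pi,\nu_j)$, which is at most $2(C_m+\eta)$. Integration and (19) give (18). **End of Proof**

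We also need patterns $\nu^\delta$, measurable in $\delta$ and feasible for $I(\delta)$, such that

$$\nu^0=\pi,\qquad\operatorname{kl}(\pi,\nu^\delta)\le I(\delta)+\eta,\qquad|\nu^\delta|=O(1+|\delta|^q). \tag{21}$$

To get them, choose near-minimizers on a sufficiently fine, locally finite grid containing 0, and interpolate linearly. Continuity of $I$, convexity of kl and (b) give (21).

### 4.2 Proof of Theorem 2

We construct noise under which every heavily sampled point can appear to slide toward a bad value, and we bound below the probability that this happens.

**Proof:** Fix $\eta>0$ and $d'\in(d,d_1]$. Take $\pi$, $a$ and $\nu^\delta$ from §4.1, and put

$$v'=f_{min}+d',\qquad\tilde\sigma=\frac\sigma{1+\eta},\qquad\tilde\Psi=(1+\eta)\Psi,$$

$$s=\frac{(1+\eta)^2D(d')}L,\qquad n_*=\lceil L^{2q+4}\rceil .$$

*The noise.* Independently at each point, of value $\mu$, attach a label $\mu_0$. With probability $1-1/M$ the label equals $\mu$; otherwise it is a fresh draw from $G$. Include the labels in $\mathcal F_0$. By symmetry, the conditional law of $\mu$ given $\mu_0$ is the mixture of the unit mass at $\mu_0$, with weight $1-1/M$, and $G$, with weight $1/M$.

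The label determines a path $\tau(t)$, $t>0$. If $\mu_0\ge v'$, let $\tau\equiv\mu_0$. Otherwise let

$$\tilde\Psi(\tau(t))=\min\{\tilde\Psi(v'),\ \tilde\Psi(\mu_0)+s\log^+(t/n_*)\}.$$

In this second case $\tau(t)=v'$ for $t\ge n_*M^{1/(1+\eta)}$, since $\mu_0\ge f_{min}$ almost surely.

For a pattern $\nu$ with $s^q|\nu|\le1$, let $Y$ equal $s^{1-q}z$ with probability $s^q\nu(z)$, and zero with the remaining probability. Then $EY=s\langle\nu\rangle$ and $E|Y|^m=\|\nu\|$. Let $\mathcal L_t(\nu)$ be the law of

$$\tau(t)+\tilde\sigma(\tau(t))\,(Y-s\langle\pi\rangle).$$

Put $Q_t=\mathcal L_t(\pi)$, which has mean $\tau(t)$.

Given the values and labels, the observations are independent. The $t$th observation at a point of value $\mu$ has law

$$P_{t,\mu}=\frac1MQ_t+\Big(1-\frac1M\Big)P',$$

where $P'$ depends on

$$\delta=\frac M{M-1}\cdot\frac{\mu-\tau(t)}{s\,\tilde\sigma(\tau(t))}. \tag{22}$$

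If $|\delta|\le L^{1/4}$, then $P'=\mathcal L_t(\nu^\delta)$, which is well defined for large $M$ by (21). Otherwise $P'$ is the unit mass at $\tau(t)+s\tilde\sigma(\tau(t))\delta$.

In both cases $P_{t,\mu}$ has mean $\mu$. In the first case $|\mu-\tau(t)|=O(L^{-3/4})$, so the $m$th root of the $m$th moment of $|y-\mu|$ under $P'$ is at most $(1+\eta)^{1/m-1}\sigma(\mu)+o(1)$. In the second case it is $O(1/M)$. The component $Q_t/M$ adds $O(1/M)$ to the moment. Hence (2) holds for large $M$.

*The cost of one observation.* Write KL for relative entropy. We always have $\operatorname{KL}(Q_t\|P_{t,\mu})\le L$. For $x,y\in[0,1)$,

$$(1-x)\log\frac{1-x}{1-y}\le y-x+\frac{(y-x)^2}{1-y}.$$

Apply this to the atom $Y=0$, with $x=s^q|\pi|$ and $y=s^q|\nu^\delta|$. Convexity of KL and (21) then give, uniformly for $|\delta|\le L^{1/4}$,

$$\operatorname{KL}(Q_t\|P_{t,\mu})\le s^q\operatorname{kl}(\pi,\nu^\delta)+O(s^{2q}L^{q/2})\le s^q\{I(\delta)+\eta+o(1)\}. \tag{23}$$

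*The cost of one point.* Let $\mu_0<v'$ and $n_*<n\le2M$. Let $U_n$ be the closed interval with center $\tau(ne^{-a})$ and radius $L^{-2}$. Assumption 2 gives $G(U_n)\ge L^{-2\chi}$. For $t\le n$ put

$$u_t=\log(n/t)-a,\qquad z_t=\frac{\tilde\Psi(\tau(ne^{-a}))-\tilde\Psi(\tau(t))}s .$$

The function $\tilde\Psi(\tau(t))/s$ is nondecreasing and 1-Lipschitz in $\log t$. So $z_t$ lies between 0 and $u_t$, and $I(z_t)\le I(u_t)$. For $\mu\in U_n$, (3) shows that the number in (22) is

$$\delta_t=z_t+O((1+z_t^2)/L).$$

If $t\ge n\exp(-L^{1/5})$, then $|\delta_t|\le L^{1/4}$ and $\delta_t-z_t=O(L^{-1/2})$. The convexity and growth of $I$ give

$$I(\delta_t)\le I(u_t)+O\big(L^{-1/2}(1+|u_t|^q)\big).$$

The earlier values of $t$ contribute at most $nL\exp(-L^{1/5})=o(ns^q)$ to the total relative entropy.

As $n\to\infty$, the averages $n^{-1}\sum_tI(u_t)$ converge to the integral in (18), and $n^{-1}\sum_t|u_t|^q$ stays bounded. By (23), for large $M$ and uniformly in $\mu_0$, $n$ and $\mu\in U_n$,

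$$\sum_{t\le n}\operatorname{KL}(Q_t\|P_{t,\mu})\le ns^q(C_m+4\eta). \tag{24}$$

*A bound for all sample sizes at once.* Fix a label. For a string $y_{1:n}$, let $P(y_{1:n})$ be its conditional probability given the label. Let $P^*(y_{1:n})$ be the conditional probability that this string occurs and that $\mu>f_{min}+d$. Put $Q(y_{1:n})=\prod_{t\le n}Q_t(y_t)$.

Call a sequence $y_{1:2M}$ *regular* if

$$P(y_{1:n})\ge(1-1/M)\exp\{-ns^q(C_m+6\eta)\}\,Q(y_{1:n}) \tag{25}$$

for all $n\le2M$, and if the same holds with $P^*$ whenever $n\ge M/L$. We claim that a sequence drawn from $Q$ is regular with probability at least $1-2M^{-2}$.

If $n\le n_*$ or $\mu_0\ge v'$, the atom $\mu=\mu_0$ gives the required bounds, because then $P_{t,\mu_0}=Q_t$ for all $t\le n$. Otherwise put

$$\xi_t=\frac1{G(U_n)}\int_{U_n}\log\frac{Q_t(y_t)}{P_{t,\mu}(y_t)}\,G(d\mu).$$

Under $Q$ these variables are independent. They lie in $[-L,L]$, since $P_{t,\mu}\ge Q_t/M$ and every atom of $Q_t$ has mass at least $1/M$ for large $M$. By (24) and Hoeffding's inequality,

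$$Q\Big[\sum_{t\le n}\xi_t>ns^q(C_m+5\eta)\Big]\le\exp\Big(-\frac{\eta^2ns^{2q}}{2L^2}\Big)\le M^{-3}.$$

By Jensen's inequality, the values $\mu\in U_n$ contribute at least $M^{-1}G(U_n)\exp(-\sum\xi_t)\,Q(y_{1:n})$ to $P(y_{1:n})$. Since $\log(M/G(U_n))=O(L)=o(n_*s^q)$, this gives (25).

If $n\ge M/L$, then $U_n$ is centered at $v'$ and lies above $f_{min}+d$. The same bound therefore holds for $P^*$. A union bound over $n$ proves the claim.

*Conclusion.* Given a search rule, let it make $\lceil M/L\rceil$ further observations at the point it names. By relabeling, we may assume that it uses only the first $M+1$ points. Condition on the labels and on the seed.

The probability of a complete record of the run is the product, over points, of the probabilities $P(y_{1:n})$ of their strings. The probability of that record together with an error is obtained by using $P^*$ at the named point.

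If instead the sequences at the $M+1$ points are drawn independently from $Q$, all are regular with probability at least $1/2$. Multiply (25) over points, and sum over the records that regular sequences produce. This gives

$$P[f(\hat x_M)-f_{min}>d]\ge\tfrac12(1-1/M)^{M+1}\exp\{-(M+\lceil M/L\rceil)s^q(C_m+6\eta)\}.$$

The bound is uniform in the labels, the seed and the rule. Letting $\eta\downarrow0$ and $d'\downarrow d$ sufficiently slowly with $M$ yields (8). **End of Proof**

Both theorems are asymptotic, and the proofs give no useful estimate for moderate budgets. We have not found a closed form for $C_m$ when $m<2$. We also do not know whether the exact constant can be attained without knowing $m$ and $\sigma$.

## ACKNOWLEDGMENTS

Several ideas used here come from earlier work. A lower bound based on drift that is linear in the logarithm of the sample size is due to Gong and Sellke (2023). The elimination schedule descends from Audibert, Bubeck and Munos (2010) and from Karnin, Koren and Somekh (2013). Logarithmic influence functions are due to Catoni (2012). Wang and Ramdas (2023) use them, and Delyon's inequality, to build supermartingales under conditional moment bounds. Lemma 5 is modeled on the duality for relative-entropy projections in Honda and Takemura (2010) and Agrawal, Juneja and Glynn (2020).
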